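# TrimSweep: A One-invariant Proof of the Approximation Guarantee for Parameter-sharing Edge Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge servers that cache AI models save space by storing common parameter blocks only once. For the resulting placement problem, Qu et al. stated a $(1-\epsilon)/2$-approximation of the optimal cache hit ratio, computable efficiently when the number of shared blocks is bounded by a constant. Their proof, like the shortest one we can assemble from the literature, combines a greedy analysis over servers, an enumeration of shared blocks, an exact dynamic program, and a rounding bound. We replace these with one induction. Our algorithm, TrimSweep, passes once over the server–model pairs and maintains a list of placements. The induction shows that some member of the list can always follow an optimal placement. With a bounded number of shared blocks, TrimSweep meets the original time bound, and for $\epsilon>0$ its operation count is polynomial whatever the precision of the request probabilities. We also give a direct proof for the original algorithm, which closes a gap in its analysis. Finally, TrimSweep remains polynomial for any number of shared blocks, provided that models share only initial segments of their layers.

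## I. Introduction

Mobile users who run inference on their own devices need to download models quickly, which makes it attractive to keep models on edge servers. Storage at the edge is scarce. However, models fine-tuned from a common ancestor often contain identical parameter blocks, and a server needs only one copy of each. The space that a model occupies then depends on what is cached beside it.

Qu et al. [1], [2] formulated this placement problem and designed the TrimCaching Spec algorithm for libraries with a bounded number of shared blocks. Their main result is that it attains a fraction $(1-\epsilon)/2$ of the optimal cache hit ratio [1, Theorem 2]. It runs in time $O(MI)$ for $M$ servers and $I$ models, when the number of users and the precision of the request probabilities are treated as constants [1, Theorem 1]. The analysis assigns a sub-problem to each server and shows that exact solutions would give a factor $1/2$. It then reduces each sub-problem to knapsack problems, solves rounded versions of these, and combines the losses. How much of this is needed?

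We show that no sub-problem has to be formulated. It is enough to keep, at every step, one placement that has room for the rest of an optimal solution and has collected enough hits so far. Our contributions are as follows.

1. We prove the $(1-\epsilon)/2$ guarantee for a one-pass algorithm by a single induction (Theorem 2). The proof uses no auxiliary lemma and no cited result. Its final inequality also gives the factor $1-\epsilon$ for one server.
2. For a bounded number of shared blocks, we obtain the $O(MI)$ bound under the convention of [1]. For $\epsilon>0$, we also obtain a polynomial bound that needs no such convention (Theorem 1).
3. We prove the guarantee for TrimCaching Spec itself, with the slightly better factor $(1-\epsilon)/(2-\epsilon)$ (Theorem 3). The step of [1] that combines the two losses is invalid, and our proof avoids it.
4. We show that our algorithm stays polynomial, for $\epsilon>0$, on libraries built by any number of rounds of bottom-layer freezing (Theorem 4).

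Section II discusses earlier work, and Sections III and IV set up the problem. Sections V and VI treat the special and general cases. Section VII gives a numerical example, and Section VIII concludes. All proofs are in the appendices, the main one in Appendix B.

## II. Related Work

Filling servers one at a time is an instance of the locally greedy method of Fisher, Nemhauser, and Wolsey [3]. If every step is solved within a factor $\beta$, the method achieves $\beta/(1+\beta)$; see Goundan and Schulz [4], and the related analyses of Chekuri and Kumar [5] and Cohen, Katzir, and Raz [6]. The placement problem is also a separable assignment problem, with requests as items. For such problems, Fleischer et al. [7] obtain $(1-1/e)\beta$ by linear programming, and [8] gives a recent alternative. Thus $1/2$ is not the best available ratio, and our aim is a simpler proof. The server-by-server scheme of [1] has since been applied to expert caching [9].

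The single-server problem is a set-union knapsack problem, for which Goldschmidt, Nehme, and Yu [10] gave a dynamic program. Remembering only the elements that can occur again is a standard device in such programs. Merging partial solutions of nearly equal value comes from the classical approximation schemes [11]–[13]. Sindelar, Sitaraman, and Shenoy [14] gave approximation algorithms under tree-structured sharing, in the setting of virtual machines.

The shortest proof that we can assemble from these works has four parts: the greedy bound for an approximate oracle, the reduction of that oracle to one knapsack problem per set of shared blocks, the optimality of the knapsack recursion, and the scaling bound. We borrow two classical ideas from it. One is to charge missed requests to the pairs of an optimal placement, and the other is to merge nearly equal values. Our contribution is an invariant that uses both at once, so that none of the four parts has to be stated or proved.

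## III. Parameter-sharing Model Caching Framework

We use the model of [1], with placements written as sets.

### A. Network Scenario

There are $M$ servers, $K$ users, and $I$ models. A *request* $(k,i)$ by user $k$ for model $i$ has weight $p_{k,i}\ge0$. We normalize the weights to sum to one, and let $\delta$ be a positive number of which they are all integer multiples. A given indicator $\mathbb I_1(m,k,i)$ equals one if server $m$ can meet the deadline of request $(k,i)$, directly or through a relay. Nothing else about latency is used.

### B. Parameter-sharing Model Library

Model $i$ is a set $\mathcal J_i$ of parameter blocks, each of nonnegative size. A block is *shared* if it lies in at least two models, and *specific* otherwise. Let $\mathcal J^{\rm sh}$ be the set of shared blocks, and let $D(i)$ be the total size of the specific blocks of model $i$.

### C. Storage Constraints

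A *placement* $X$ is a set of pairs $(m,i)$, each meaning that server $m$ caches model $i$. The storage $g_m(X)$ used on server $m$ is the total size of the blocks in $\bigcup_{i:(m,i)\in X}\mathcal J_i$. The placement is *feasible* if $g_m(X)\le Q_m$ for every $m$, where $Q_m\ge0$ is the capacity. Subsets of feasible placements are feasible.

### D. Design Objective

The pair $(m,i)$ *serves* the request $(k,i)$ if $\mathbb I_1(m,k,i)=1$. It serves no request for any other model. A placement serves a request if one of its pairs does, and *misses* it otherwise. The *cache hit ratio* $U(X)$ is the total weight of the requests that $X$ serves.

## IV. Cache Hit Ratio Maximization Problem

Problem $\mathcal P1.1$ of [1] is

$$
\max_X\ U(X)\qquad\text{s.t.}\quad g_m(X)\le Q_m,\quad m=1,\dots,M .
$$

Throughout, $X^*$ is an optimal placement and $\epsilon\in[0,1]$. Running times count arithmetic operations, including floors. Each model is given by its shared blocks and the number $D(i)$. The hardness statement of [1] is neither used nor reproved here.

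## V. Special Case: A Fixed Number of Shared Parameter Blocks

### A. Assumption

**Assumption 1.** There is a constant $C$ such that $|\mathcal J^{\rm sh}|\le C$.

The assumption affects running times only.

### B. TrimSweep Algorithm

Let $\mu$ be the largest hit ratio of a feasible placement with at most one pair, so that $\mu\le U(X^*)$. Set

$$
\theta=\frac{\epsilon\mu}{MI}.
$$

The *bucket* of a placement $Y$ is $\lfloor U(Y)/\theta\rfloor$, or $U(Y)$ itself if $\theta=0$. Hit ratios in the same bucket differ by at most $\theta$.

The algorithm takes one step for each pair $(m,i)$. At that step, a block is *live* in $Y$ if $Y$ stores it on server $m$ and it belongs to some model $i'>i$.

> **Algorithm 1: TrimSweep**
>
> Start with the list $\mathcal L=\{\emptyset\}$. For each pair $(m,i)$ in lexicographic order, do the following.
>
> 1. **Extend.** For each $Y\in\mathcal L$, add $Y\cup\{(m,i)\}$ to $\mathcal L$ if it is feasible.
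> 2. **Trim.** Among members with the same bucket and the same live blocks, keep only one with the smallest $g_m$.
> 3. **Commit.** If $i=I$, keep only one member with the largest $U$.
>
> Output the remaining member $\hat X$.

Every member of the list is feasible. While server $m$ is being processed, every member agrees with $\hat X$ on the earlier servers and leaves the later servers empty.

### C. Analysis of the TrimSweep Algorithm

*1) Time complexity analysis:* Put $W=\min\{1/\delta,\ MI^2/\epsilon\}$, where the second term is infinite if $\epsilon=0$.

**Theorem 1.** *Under Assumption 1, TrimSweep runs in time $O(MI(K+W))$, with an implied constant that depends only on $C$.*

*Proof.* See Appendix A. ∎

With $K$ and $\delta$ held constant, this is the bound $O(MI)$ of [1], whose proof suppresses the same two quantities. We do not claim linear time without that convention. For $\epsilon>0$ and arbitrary $\delta$, the bound is $O(MIK+M^2I^3/\epsilon)$. Fast knapsack subroutines would lower this exponent, at the price of a longer proof.

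*2) Approximation guarantee analysis:* Let $Z$ be the part of the output $\hat X$ that lies on servers $1,\dots,M-1$.

**Theorem 2.** *For every library, the output of TrimSweep is feasible and satisfies*

$$
U(\hat X)+U(Z)\ \ge\ (1-\epsilon)\,U(X^*). \tag{1}
$$

*In particular, since $Z\subseteq\hat X$, we have $U(\hat X)\ge\frac{1-\epsilon}{2}\,U(X^*)$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *If $M=1$, then $U(\hat X)\ge(1-\epsilon)\,U(X^*)$.*

*Proof.* In this case $Z=\emptyset$. ∎

### D. The Original TrimCaching Spec Algorithm

The algorithm of [1] can also be analyzed by following an optimal placement through its table. It fills the servers in order, treating server $m$ as follows.

- Let the *gain* $u(m,i)$ be the weight of the requests that $(m,i)$ serves and the earlier servers miss. Round it down to a multiple $v(m,i)$ of $\epsilon u_{m,\min}$, where $u_{m,\min}$ is the smallest positive gain on server $m$. If $\epsilon=0$ or all gains vanish, put $v=u$. In every case,
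$$
(1-\epsilon)\,u(m,i)\le v(m,i)\le u(m,i). \tag{2}
$$
- For each $\mathcal N\subseteq\mathcal J^{\rm sh}$ of total size $d_{\mathcal N}\le Q_m$, let $i_1,\dots,i_n$ be the models whose shared blocks all lie in $\mathcal N$. Put $\mathcal T(0,0)=0$ and $\mathcal T(0,w)=\infty$ for $w\ne0$, and compute
$$
\mathcal T(e,w)=\min\bigl\{\mathcal T(e-1,w),\ \mathcal T(e-1,w-v(m,i_e))+D(i_e)\bigr\}. \tag{3}
$$
- Trace back from the largest $w$ with $\mathcal T(n,w)\le Q_m-d_{\mathcal N}$. This yields a *candidate* for $\mathcal N$, which is a set of models that fits on the server and has total rounded gain $w$. Cache the candidate with the largest total true gain.

We have read the initialization of the table and the list $i_1,\dots,i_n$ in their evidently intended sense. Also, [1] takes $u_{m,\min}$ over all models, which leaves the rounding undefined when some gain is zero. The two definitions agree in all other cases.

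**Theorem 3.** *For every library, the output $\hat X$ of TrimCaching Spec satisfies*

$$
U(\hat X)\ \ge\ \frac{1-\epsilon}{2-\epsilon}\,U(X^*)\ \ge\ \frac{1-\epsilon}{2}\,U(X^*).
$$

*If $M=1$, then $U(\hat X)\ge(1-\epsilon)\,U(X^*)$. Under Assumption 1, with $K$, $\delta$, and $\epsilon$ held constant, the running time is $O(MI)$.*

*Proof.* See Appendix C. ∎

The factor $(1-\epsilon)/(2-\epsilon)$ is the classical $\beta/(1+\beta)$ with $\beta=1-\epsilon$. The last step of Appendix C is the charging argument of [4]–[6].

## VI. The General Case: Unboundedly Many Shared Blocks

Theorem 2 holds for all libraries, so only the length of the list is at issue. In general it can be exponential, but it is short for a common form of sharing.

**Definition 1.** A library is *prefix-sharing* if every model is given as a sequence of distinct blocks, and any two models that contain the same block have identical sequences up to and including that block.

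This holds whenever each model is either trained afresh or obtained from one earlier model by freezing some bottom layers and retraining the rest. It therefore covers the two-stage library in the general-case experiments of [1]. Let $\kappa$ be the largest number of shared blocks in any one model.

**Theorem 4.** *Suppose that the library is prefix-sharing and that its models are numbered in lexicographic order of their sequences. Then TrimSweep attains the guarantee of Theorem 2 in time $O\bigl(MI(K+(\kappa+1)W)\bigr)$.*

*Proof.* See Appendix D. ∎

This extends [1, Corollary 1] from one pre-trained model to any number of pre-trained models and fine-tuning stages.

## VII. Numerical Example

The following instance shows why Theorem 3 needs a new proof. In [1, Appendix H], let $\hat X_m^*$ be the exact optimum of the $m$-th sub-problem. It is asserted there that the gains of these optima add up to $U(\bigcup_m\hat X_m^*)$, and that this value is at least $U(X^*)/2$. However, each $\hat X_m^*$ is optimal relative to the earlier *approximate* choices, so the $\hat X_m^*$ need not form a greedy run.

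Take three servers of capacity 3, and two models of sizes 3 and 2 with no shared blocks. Measure weights in units of $1/17$. One request for model 1 has weight 5 and can be served by every server. Each server also has a request for model 2, of weight 4, that no other server can serve.

With $\epsilon=1/2$, both gains round to 4 on every server, and (3) prefers the smaller model 2. Hence each $\hat X_m^*$ consists of model 1. These optima have gains summing to 15, but their union serves weight only 5, whereas the optimum serves 13. Both assertions fail. The algorithm's actual output serves weight 12, in agreement with Theorem 3.

## VIII. Conclusions

The $(1-\epsilon)/2$ guarantee for parameter-sharing edge caching follows from one invariant of a trimmed list. The structure of the library matters only for counting the possible sets of live blocks. That count is small when the number of shared blocks is bounded, and also when sharing is confined to prefixes. The guarantee stated for the original algorithm is correct as well, and it has a direct proof.

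## Appendix A: Proof of Theorem 1

Every hit ratio is a multiple of $\delta$ in $[0,1]$. Moreover, each pair of a feasible placement serves weight at most $\mu$, so the hit ratios that occur while one server is processed lie in an interval of length $I\mu$. Hence at most $W+2$ buckets are occupied. A live block lies in two models and is therefore shared. After trimming, the list thus has at most $2^C(W+2)$ members.

Represent a member by its hit ratio, its storage on the current server, its live blocks, and a pointer to the member it extends. At step $(m,i)$, all extensions raise $U$ by the same amount, which is computed in time $O(K)$. An extension pays for the blocks of model $i$ that were not live at the preceding step on this server, so it is formed in constant time.

Keep the list sorted by $U$. One merge inserts the extensions, and one scan of each bucket, with an array indexed by live sets, does the trimming. A step therefore costs $O(K+W)$. Computing $\mu$ and recording the requests served at each commit cost $O(MKI)$ in total. ∎

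## Appendix B: Proof of Theorem 2

Number the steps $1,\dots,MI$, and let $X_t^*$ consist of the pairs of $X^*$ visited in the first $t$ steps. We show by induction that after $t$ steps the list contains a placement $Y$ such that

$$
\text{(a)}\quad Y\cup(X^*\setminus X_t^*)\ \text{is feasible},
\qquad\quad
\text{(b)}\quad U(Y)+U(Z)\ \ge\ U(Z\cup X_t^*)-t\theta .
$$

For $t=0$, take $Y=\emptyset$. Now let step $t$ visit $(m,i)$, and follow $Y$ through the three operations.

*Extend.* If $(m,i)\notin X^*$, keep $Y$. Otherwise add $(m,i)$ to $Y$. The result is in the list by (a), and the set in (a) is unchanged. Any previous copy of model $i$ in $Y$ lies on an earlier server, and hence in $Z$. So every request for model $i$ that $Z$ misses was also missed by $Y$. Thus adding $(m,i)$ raises $U(Y)$ by at least $U(Z\cup X_t^*)-U(Z\cup X_{t-1}^*)$.

*Trim.* Replace $Y$ by the survivor of its class. This lowers $U(Y)$ by at most $\theta$, so (b) holds for $t$. The two placements differ only on server $m$, where the survivor uses no more storage. They have the same live blocks, so the later models of $X^*$ on that server add the same amount of storage to both. Hence (a) still holds.

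*Commit.* If $i=I$, replace $Y$ by the member that is kept. This does not lower $U(Y)$. Condition (a) holds because that member is feasible and the remaining pairs of $X^*$ lie on servers that it leaves empty.

At $t=MI$ we have $Y=\hat X$. Since $MI\theta=\epsilon\mu\le\epsilon\,U(X^*)$, condition (b) gives (1). ∎

## Appendix C: Proof of Theorem 3

Fix $m$. Let $O=\{i:(m,i)\in X^*\}$, and let $\mathcal N$ be the set of shared blocks of the models in $O$. Taking the second branch of (3) exactly at the models of $O$ gives

$$
\mathcal T\Bigl(n,\ \sum_{i\in O}v(m,i)\Bigr)\ \le\ \sum_{i\in O}D(i)\ \le\ Q_m-d_{\mathcal N}.
$$

So the candidate for $\mathcal N$ has rounded gain at least $\sum_{i\in O}v(m,i)$. True gains are at least rounded gains, and they add up because different models serve different requests. Hence server $m$ raises $U$ by at least this amount.

Let $Z$ again be the part of the output on servers $1,\dots,M-1$. Summing over $m$ and using (2),

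$$
U(\hat X)\ \ge\ (1-\epsilon)\sum_{(m,i)\in X^*}u(m,i)\ \ge\ (1-\epsilon)\bigl(U(X^*)-U(Z)\bigr).
$$

The last inequality holds because a request that $(m,i)\in X^*$ serves and $Z$ misses is counted in $u(m,i)$. The two guarantees follow from $U(Z)\le U(\hat X)$, and from $Z=\emptyset$ when $M=1$.

Finally, the gains on a server are multiples of $\delta$ and sum to at most one. Each of the at most $2^CM$ tables therefore has at most $I+1$ rows and $1+1/(\epsilon\delta)$ columns, or $1+1/\delta$ columns if $\epsilon=0$. The gains cost $O(MKI)$ to compute, and the time bound follows. ∎

## Appendix D: Proof of Theorem 4

The models that contain a given block are exactly those that begin with a certain prefix, so they are numbered consecutively. A block that is live at step $(m,i)$ lies in a model numbered at most $i$ and in a model numbered above $i$. It therefore lies in both models $i$ and $i+1$, and all blocks below it are live too.

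Hence the live set is an initial segment of the common prefix of models $i$ and $i+1$. Let $c_i\le\kappa$ be the length of that prefix, with $c_I=0$. There are at most $\kappa+1$ possible live sets, and we record each by its length.

Suppose that a member enters step $(m,i)$ with length $\ell$, where $\ell=0$ if $i=1$. Its extension pays for the blocks of model $i$ beyond position $\ell$, a precomputed sum, and has length $c_i$. The member itself gets length $\min\{\ell,c_i\}$. These updates take constant time, so the count of Appendix A applies with $\kappa+1$ in place of $2^C$. ∎
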